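\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On debiasing under design invariance: a separation between martingale and Bayesian posteriors in sparse linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A martingale posterior for regression is design invariant if it does not depend on the distribution used to impute future covariates. We ask whether this property, imposed at every sample size, is compatible with valid inference in high dimensions. We study one coefficient in a linear model with $p$ Gaussian controls, Gaussian noise of known variance, and bounded $s$-sparse outcome and treatment regressions. Suppose that $p\ge n^a$ and $s\le p^{1/2-a}$ for some $a>0$, and that $s\log p\,\log^3n=o(n^{1/2})$. We prove that, whatever the prior, a design-invariant Bayesian posterior that contracts at a near-minimax rate learns the coefficient no faster than $(s\log p/n)^{1/2}$ in the worst case. We then construct a martingale posterior that is exactly design invariant, contracts at a near-minimax rate, and satisfies a uniform Bernstein--von Mises theorem for the coefficient with the efficient variance. Its predictives are posterior mixtures of the model, as in the Bayesian case. The update uses an upper bound on the sparsity but not the sample size.
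\end{abstract}

\section{Introduction}

\subsection{Design invariance in high-dimensional regression}
A martingale posterior is obtained by imputing an infinite future sample from one-step-ahead predictives and recording the limit of an estimator \citep{fhw}. In regression, the future covariates are drawn from a distribution $P_X$ chosen by the analyst. \citet{sf} argued that the answer should not depend on this choice, above all when there are more covariates than observations. They called this property design invariance, observed that Bayesian updating has it, and gave a recursion whose posterior mean and covariance have it. \citet{ard} studied related recursions, which are fully invariant in the case where they coincide with conjugate Bayes. The limit theorems in both papers are for fixed dimension, and describe the shape of the posterior rather than its coverage.

There is a reason to doubt that design invariance permits valid inference in high dimensions. Shrinking the coefficients of control variables biases the coefficient of a correlated treatment, an effect that \citet{hcph} named regularization-induced confounding. The frequentist remedies learn how the treatment depends on the controls \citep{zz,bch}, which is a feature of the design. The Bayesian remedies let the prior depend on the design \citep{hcph,yang,dl}, or correct the posterior after it has been computed \citep{yiu,cfl}.

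In this paper, we show that this conflict is real for Bayesian posteriors and absent for martingale posteriors. In a sparse Gaussian linear model, we consider three properties:
\begin{enumerate}
\item exact design invariance at every sample size;
\item contraction of the whole coefficient vector at the minimax rate, up to logarithmic factors;
\item concentration of one given coefficient at the rate $n^{-1/2}$.
\end{enumerate}
Under the growth conditions of Corollary~\ref{cor:sep}, no Bayesian posterior has all three uniformly over the model, even if its prior may depend on the observed covariates. An explicit martingale posterior does have all three, and its credible intervals for the coefficient are asymptotically valid and efficient. Giving up exchangeability therefore brings a statistical gain, in addition to the computational gains that usually motivate it.

The closest earlier negative results are as follows. \citet{rr} showed that ignoring a known design can destroy uniform consistency. Our design is instead unknown but easy to estimate. \citet{cod} showed that Bayes estimators in the white noise model fail to be root-$n$ consistent for some linear functional, whereas our functional is fixed before the prior is chosen. \citet{linero} and \citet{dl} explained how independent priors become dogmatic about confounding, and computed the bias for ridge priors. Our lower bound covers every prior and gives the exact order of the error.

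\subsection{Setup}\label{sec:setup}
Write $x=(d,w)\in\R\times\R^p$ for a treatment and its controls, and $\theta=(\tau,\beta)$ for their coefficients. The model is $(Y\mid X=x)\sim\N(\theta^\top x,1)$, and $\tau$ is the coefficient of interest. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

A \emph{rule} assigns, measurably, a distribution $\Pi_i$ for $\theta$ to each history $(x_{1:i},y_{1:i})$, $i\ge0$. It predicts with
\begin{equation}\label{eq:pred}
P_i(\cdot\mid x)=\int\N(\theta^\top x,1)\,\Pi_i(d\theta).
\end{equation}
Predictive resampling from a history of length $n$ draws $X_i\sim P_X$ independently of the past, and then $(Y_i\mid X_i)\sim P_{i-1}(\cdot\mid X_i)$, for $i>n$. As in \citet{sf}, we require $E_{P_X}(XX^\top)$ to be finite and positive definite, and we call such a $P_X$ \emph{identifying}.

The rule is \emph{design invariant} if, from every history of every length $n\ge0$ and for every identifying $P_X$, the measures $\Pi_i$ converge weakly almost surely to a point mass at some $\theta_\infty$, and $\theta_\infty\sim\Pi_n$. The martingale posterior is then $\Pi_n$, whichever $P_X$ is used. It matters that this is required at every $n$. If it were required only after the observed sample, any distribution could be chosen as $\Pi_n$ and updated by Bayes' rule from then on.

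The rule is \emph{coherent} if, for every history of length $i-1$ and every $x_i$,
\begin{equation}\label{eq:coh}
\int\Pi_i\;P_{i-1}(dy_i\mid x_i)=\Pi_{i-1}.
\end{equation}
The predictives are then martingales under any design, so the imputed sequence is conditionally identically distributed in the sense of \citet{bpr}.

We evaluate rules on independent observations from the following class.
\begin{assumption}\label{as:dgp}
Fix $C_0\ge2$. The law $P$ of $(D,W,Y)$ belongs to the class $\mathcal P(p,s)$ given by
\[
D=\gamma^\top W+V,\qquad Y=\tau^*D+\beta^{*\top}W+\varepsilon,
\]
where $W\sim\N(0,\Sigma)$, $V\sim\N(0,\sigma^2)$ and $\varepsilon\sim\N(0,1)$ are independent. The eigenvalues of $\Sigma$ and the variance $\sigma^2$ lie in $[C_0^{-1},C_0]$. The vectors $\beta^*$ and $\gamma$ each have at most $s$ nonzero entries, and $|\tau^*|,\|\beta^*\|,\|\gamma\|\le1$.
\end{assumption}
There is no lower bound on the nonzero coefficients. In all limits, $n\to\infty$, $p=p_n\to\infty$ and $1\le s=s_n\le p$. We write
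\[
\zeta_n=(s\log p/n)^{1/2},
\]
which is the usual minimax rate for the whole vector when $s^2\le p$ and $\zeta_n\to0$.

\section{Design-invariant Bayesian posteriors}

\subsection{Design invariance and the prior}
Call a rule \emph{Bayesian} if $\Pi_i(d\theta)\propto\Pi^{x_{1:i}}(d\theta)\prod_{j\le i}\phi(y_j-\theta^\top x_j)$, where the proper prior $\Pi^{x_{1:i}}$ may depend on the observed covariates. This includes posteriors from joint priors on $\theta$ and the covariate distribution. Design invariance removes this freedom.

\begin{proposition}\label{prop:free}
Every design-invariant rule is coherent. A Bayesian rule is design invariant if and only if $\Pi^{x_{1:i}}=\Pi_0$ for all $i$ and all $x_{1:i}$.
\end{proposition}

The `if' part is Doob's theorem \citep{doob}, as applied by \citet{sf}.

\subsection{A lower bound for every prior}
It remains to study priors that do not depend on the data. We impose no symmetry, independence or smoothness on them.

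\begin{theorem}[Confounding under every prior]\label{thm:bayes}
Fix $\delta>0$, and let $L_n$ be a bounded sequence with $L_n\ge\zeta_n$ and $s\,nL_n^2\le p^{1-\delta}$. For every sequence of priors $\Pi$, which may depend on $(n,p,s)$ but not on the data, and every $r_n=o(\zeta_n)$,
\[
\inf_{P\in\mathcal P(p,s)}E_P\,\Pi\bigl(|\tau-\tau^*|\le r_n,\ \|\beta-\beta^*\|\le L_n\mid X_{1:n},Y_{1:n}\bigr)\to0 .
\]
\end{theorem}

Thus a posterior that contracts for $\beta$ at such a rate $L_n$ learns the single number $\tau$ no faster than the minimax rate for the whole vector. Sparse priors attain $\zeta_n$ for the whole vector \citep{csv}, so this order cannot be increased.

The proof constructs $s$ confounders whose coefficients are small multiples of $(\log p/n)^{1/2}$. We show that the posterior near the truth is asymptotically unchanged when the confounding direction is replaced by independent noise in the design matrix. After that replacement, the data do not locate $\tau^*$ within an interval whose length is of order $\zeta_n$.

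\begin{remark}
Apply Theorem~\ref{thm:bayes} with $s=1$ and constant $L_n$. If $p\ge n^{1+\delta}$ and $\log p=o(n)$, no prior gives both uniform root-$n$ concentration for $\tau$ and a posterior for $\beta$ that is merely bounded in probability, uniformly over the class. In contrast, if $p\le n/2$, a sufficiently diffuse Gaussian prior gives root-$n$ concentration for $\tau$, with squared error of order $p/n$ for $\beta$. The exponent $1-\delta$ therefore cannot be replaced by a number larger than one.
\end{remark}

\section{Orthogonal martingale posterior}

\subsection{Recursive update rule}
Our rule maintains a product $\Pi_i=\N(\mu_i,\I_i^{-1})\otimes\Lambda_i$, and each observation updates one factor. It has tuning constants $\omega_0\in(0,1]$, $\I_0\ge1$ and $C_\lambda>0$, and we take $p\ge3$.

We start from $\mu_0=0$ and a sparse prior $\Lambda_0$ on the countable set of vectors with dyadic entries and $\|\beta\|\le1$. If $\beta$ has $k$ nonzero entries, and $l\ge0$ is the least integer with $2^l\beta\in\mathbb Z^p$, let
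\[
\Lambda_0(\beta)\propto(2^{l+3}p)^{-2k}\,4^{-l}.
\]
Put $m=\lceil s\log p\,\log(s\log p)\rceil$. Step $i$ is a \emph{$\beta$-step} if $i\le m$ or $i=\lfloor j\log j\rfloor$ for some integer $j\ge1$. Otherwise it is a \emph{$\tau$-step}.

A $\beta$-step leaves $(\mu,\I)$ unchanged and applies Bayes' rule to $\beta$, with $\tau$ integrated out:
\begin{equation}\label{eq:bstep}
\Lambda_i(\beta)\propto\Lambda_{i-1}(\beta)\exp\left\{-\frac{(Y_i-\mu_{i-1}D_i-\beta^\top W_i)^2}{2t_i}\right\},\qquad t_i=1+\frac{D_i^2}{\I_{i-1}}.
\end{equation}

A $\tau$-step leaves $\Lambda$ unchanged. Let $\hat\gamma_i$ be the minimum-norm minimizer of
\[
\frac1{2i}\sum_{j\le i}(D_j-g^\top W_j)^2+C_\lambda\left\{\frac{\log(pi)}{i}\right\}^{1/2}\|g\|_1 ,
\]
projected onto the unit ball. Define a residualized treatment and a normal score by
\[
A_i=\omega_i\,(D_i-\hat\gamma_{i-1}^\top W_i),\qquad Z_i=\Phi^{-1}\bigl\{P_{i-1}((-\infty,Y_i]\mid X_i)\bigr\}.
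\]
Here $\omega_i=1$ if $|\mu_{i-1}|\le2$ and the covariance matrix of $\Lambda_{i-1}$ has trace at most $\omega_0$, and $\omega_i=\omega_0$ otherwise. The update is
\begin{equation}\label{eq:tstep}
\I_i=\I_{i-1}+A_i^2,\qquad \mu_i=\mu_{i-1}+\alpha_i\,\I_i^{-1}A_iZ_i,\qquad \alpha_i=(1+A_i^2/\I_{i-1})^{1/2}.
\end{equation}

Equation \eqref{eq:tstep} is the scalar recursion of \citet{sf}, including their correction factor, with two substitutions. The residual is replaced by its normal score, as in the copula updates of \citet{hmw}. This makes the step exactly coherent for \emph{any} $A_i$ that is known before $Y_i$. We use that freedom to replace the covariate by its residual, which is the partialling-out device of \citet{rob}. Knowledge of the design thus enters through the gain of the recursion and leaves the prior untouched. The weight $\omega_i$ stabilizes the recursion while the predictive is still diffuse.

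\subsection{Exact design invariance and asymptotic normality}
The first result holds for all values of the tuning constants and needs no assumption on the observed data.

\begin{theorem}[Exact design invariance]\label{thm:inv}
The rule \eqref{eq:bstep}--\eqref{eq:tstep} is coherent and design invariant. From any history of length $n$ and under any identifying $P_X$, the mean of $\Pi_i$ is a martingale bounded in $L^2$, and its limit has law $\N(\mu_n,\I_n^{-1})\otimes\Lambda_n$.
\end{theorem}

We next run the same rule on real observations. Let $\hat\tau_n=\tau^*+(n\sigma^2)^{-1}\sum_{i\le n}V_i\varepsilon_i$. Its variance is the efficient one, since $\sigma^{-2}$ is the first diagonal entry of the inverse Fisher information.

\begin{theorem}[Bernstein--von Mises theorem and contraction]\label{thm:bvm}
There are values of $\omega_0$, $\I_0$ and $C_\lambda$, depending only on $C_0$, for which the following holds. If $s\log(pn)\log^3n=o(n^{1/2})$, then, uniformly over $P\in\mathcal P(p,s)$,
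\begin{enumerate}
\item[(i)] $\bigl\|\N(\mu_n,\I_n^{-1})-\N\{\hat\tau_n,(n\sigma^2)^{-1}\}\bigr\|_{\rm TV}\to0$ in probability;
\item[(ii)] $\int\|\theta-\theta^*\|^2\,\Pi_n(d\theta)=O_P\{s\log(pn)\log^2n/n\}$;
\item[(iii)] $\sum_{i\le n}{\rm KL}\{\N(\theta^{*\top}X_i,1)\,\|\,P_{i-1}(\cdot\mid X_i)\}=O_P\{s\log(pn)\log^3n\}$.
\end{enumerate}
\end{theorem}

By (i), equal-tailed credible intervals for $\tau$ have their nominal coverage in the limit, uniformly over the class. By (iii), the rule predicts well throughout the sample. Combining the results gives the separation.

\begin{corollary}[Separation]\label{cor:sep}
Suppose that $p\ge n^a$ and $s\le p^{1/2-a}$ for some $a>0$, and that $s\log p\,\log^3n=o(n^{1/2})$. Let $M_n\to\infty$ with $M_n^2=o(s\log p)$, and put
\[
B_n=\bigl\{\theta:|\tau-\tau^*|\le M_nn^{-1/2},\ \|\beta-\beta^*\|\le\zeta_n\log^2n\bigr\}.
\]
Then $\inf_{P\in\mathcal P(p,s)}E_P\,\Pi_n(B_n)$ tends to one for the design-invariant rule of Theorem~\ref{thm:bvm}, and to zero for every sequence of design-invariant Bayesian rules.
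\end{corollary}
\begin{proof}
Since $\log n=O(\log p)$, the first claim follows from Theorem~\ref{thm:bvm} and Markov's inequality. The second follows from Proposition~\ref{prop:free} and Theorem~\ref{thm:bayes}, with $L_n=\zeta_n\log^2n$ and $\delta=a$.
\end{proof}

\subsection{Practical considerations}
The rule depends on the order of the observations. It targets one coefficient chosen in advance, and uses the noise variance and the bounds in Assumption~\ref{as:dgp}. We have not optimized the logarithmic factors. Both steps involve the sparse posterior $\Lambda_i$, and we make no claim that they can be computed in polynomial time. Finding a cheap coherent update for $\beta$ with the same guarantees is a natural next problem.

\begin{appendices}
\numberwithin{equation}{section}

\section*{Summary of Appendix}
Sections~\ref{app:free} and~\ref{app:bayes} prove the results for Bayesian rules. Sections~\ref{app:inv} and~\ref{app:bvm} prove those for the orthogonal martingale posterior.

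\section{Proof of Proposition~\ref{prop:free}}\label{app:free}
Suppose the rule is design invariant, and fix a history of length $i-1$. Conditioning the law of $\theta_\infty$ on the next observation shows that \eqref{eq:coh} holds after averaging $x_i$ over any identifying $P_X$. Apply this to $P_X$ and to $(P_X+\delta_x)/2$, which is also identifying. Subtracting gives \eqref{eq:coh} at $x_i=x$.

Now suppose the rule is also Bayesian. Let $\nu=\Pi_{i-1}$, and let $\nu'$ be the posterior from the prior $\Pi^{x_{1:i}}$ and the first $i-1$ observations. Let $k(y)$ be the ratio of the predictive densities at $x_i$ under $\nu$ and $\nu'$. Take $\theta\sim\nu'$ and $(Y\mid\theta)\sim\N(\theta^\top x_i,1)$. Then \eqref{eq:coh} says that $\nu$ has density $g(\theta)=E\{k(Y)\mid\theta\}$ with respect to $\nu'$. It follows that $k(Y)=E\{g(\theta)\mid Y\}$.

Jensen's inequality for the square root, applied in both directions, must then be an equality, so $g(\theta)=k(Y)$ almost surely. The law of $(\theta,Y)$ is equivalent to the product of its marginals, so $g$ is constant and $\nu=\nu'$. As the likelihood is positive, $\Pi^{x_{1:i}}=\Pi^{x_{1:i-1}}$. Induction on $i$ finishes this direction. The converse is Doob's consistency theorem, since $\theta$ is identifiable under an identifying $P_X$.

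\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

\subsection{A family of confounded designs}
Write $L=L_n$ and $b=c_*\zeta_n$, where $c_*\le1/2$ is a small constant with $2b\le1$. In this section, constants $C$ depend only on $\sup_nL_n$. In particular, they do not depend on $c_*$.

Take the following to be independent:
\begin{itemize}
\item standard Gaussian $n\times p$ matrices $W,W'$ and standard Gaussian vectors $V_0,\varepsilon\in\R^n$;
\item a uniform variable $\lambda$ on $[-1,1]$;
\item indices $J_1,\dots,J_s$ drawn without replacement from $\{1,\dots,p\}$, and uniform signs $\xi_1,\dots,\xi_s$.
\end{itemize}
Let $u$ be the unit vector with entries $s^{-1/2}\xi_k$ at the positions $J_k$. Set $Z=Wu$ and
\begin{equation}\label{eq:data}
D=\frac{\lambda Z+V_0}{(1+\lambda^2)^{1/2}},\qquad U=\frac{Z-\lambda V_0}{(1+\lambda^2)^{1/2}},\qquad Y=bU+\varepsilon .
\end{equation}
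We have $U=(1+\lambda^2)^{1/2}Z-\lambda D$. Given $(u,\lambda)$, the rows of $(D,W,Y)$ are therefore a sample from the member of $\mathcal P(p,s)$ with
\[
\Sigma=I_p,\quad\sigma^2=\frac1{1+\lambda^2},\quad\gamma=\frac{\lambda u}{(1+\lambda^2)^{1/2}},\quad\tau^*=-b\lambda,\quad\beta^*=b(1+\lambda^2)^{1/2}u .
\]
It suffices to show that the expected posterior mass in the theorem, averaged over $(u,\lambda)$, tends to zero.

For large $n$, the set in the theorem lies in $\Theta=\{|\tau|\le2b,\ \|\beta\|\le2L\}$. If $\Pi(\Theta)=0$ there is nothing to prove. Otherwise, conditioning the prior on $\Theta$ can only increase the posterior mass of that set, so we assume $\Pi(\Theta)=1$.

Exchange the components of $W$ and $W'$ along $u$:
\[
\tilde W=W+(W'-W)uu^\top,\qquad \tilde W'=W'+(W-W')uu^\top .
\]
Given $u$, these are again independent standard Gaussian matrices, and $Z=\tilde W'u$. Since $(D,U)$ is an orthogonal transformation of $(Z,V_0)$, the triple $(D,\tilde W,Y)$ is independent of $(u,\lambda)$.

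Let $Q$ and $\tilde Q$ be the posteriors computed from $(D,W,Y)$ and $(D,\tilde W,Y)$. Because $\tau^*$ is uniform on $[-b,b]$ and independent of $\tilde Q$, we have $E\tilde Q(|\tau-\tau^*|\le r_n)\le r_n/b\to0$. The theorem thus follows from
\begin{equation}\label{eq:tv}
\|Q-\tilde Q\|_{\rm TV}\to0\quad\text{in probability.}
\end{equation}

\subsection{The posterior does not use the confounders}
\begin{lemma}\label{lem:hide}
Let $A,A'$ be independent standard Gaussian $n\times p$ matrices, independent of $V_0$, $\varepsilon$, $\lambda$, the indices and the signs. Define $D,Y$ by \eqref{eq:data} with $Z=Au$. Let $A^\circ$ be either $A$ or $A'$, and put $r(\theta)=Y-\tau D-A^\circ\beta$. Let $G$ be the set of $\theta$ such that, for every $j\in\{J_1,\dots,J_s\}$,
\[
|\beta_j|\le n^{-1/2},\qquad |\ip{A_j}{r(\theta)}|+|\ip{A'_j}{r(\theta)}|\le C(n\log p)^{1/2},
\]
where subscripts on matrices denote columns. For suitable $C$ and sufficiently small $c_*$, the posterior proportional to $\exp\{-\|r(\theta)\|^2/2\}\,\Pi(d\theta)$ gives $G$ mass tending to one in probability.
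\end{lemma}

\begin{proof}
\emph{Step 1: regularity.} Let $\bar A=(A,A')$. The operator norm of a standard Gaussian $n\times k$ matrix exceeds $n^{1/2}+k^{1/2}+t$ with probability at most $e^{-t^2/2}$ \citep[Theorem~6.1]{wain}. By union bounds, with probability tending to one,
\begin{gather}
\|V_0\|^2\le2n,\qquad\|\bar A_T\|_{\rm op}^2\le C(n+|T|\log p)\quad\text{for every set $T$ of columns},\label{eq:reg1}\\
\max_j|\ip{\bar A_j}{\varepsilon}|\le C(n\log p)^{1/2}.\label{eq:reg2}
\end{gather}
Since $s\log p\le nL^2$, the bound in \eqref{eq:reg1} is at most $Cn$ when $|T|\le s$.

Let $f(\theta)=r(\theta)-\varepsilon$. Given $(u,\lambda)$, its entries are independent centred Gaussians with variance at most $CL^2$, independent of $\varepsilon$. The posterior has weight $\exp(-\ip{\varepsilon}{f}-\|f\|^2/2)$ with respect to $\Pi$. The $\Pi$-average of the exponent is conditionally a sum of $n$ independent terms with bounded means and variances. By Jensen's and Chebyshev's inequalities, the total weight is thus at least $e^{-Cn}$ with probability tending to one.

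Put $\Theta'=\{\theta\in\Theta:\|A^\circ\beta\|^2\le4C_1nL^2\}$. The weight has mean one over $\varepsilon$, so its integral over $\Theta\setminus\Theta'$ has mean at most $\Pr(\chi_n^2>C_1n)$. For a large constant $C_1$, the posterior mass of $\Theta'$ therefore tends to one. We may replace $\Pi$ by its restriction $\Pi'$ to $\Theta'$, which depends only on $A^\circ$, and work on the event $\Pi(\Theta')>0$. Call the resulting posterior $Q'$.

\emph{Step 2: few columns matter to any $\theta$.} Fix $k$ and write $J=J_k$. Condition on all variables other than $J$ and $\varepsilon$, and assume \eqref{eq:reg1}. The coefficient of $Z$ in $bU-\tau D$ is at most $3b$ in absolute value. Separating the $k$th term of $Z$ gives
\[
f(\theta)=f_k(\theta)+\kappa(\theta)A_J,\qquad|\kappa(\theta)|\le h:=3c_*(\log p/n)^{1/2}.
\]
Here $f_k$ and $\kappa$ do not depend on $(J,\varepsilon)$, and $\|f_k\|^2\le CnL^2$ on $\Theta'$. For $M=C_2(n\log p)^{1/2}$, define
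\[
S(\theta)=\bigl\{j:|\beta_j|>n^{-1/2}\ \text{ or }\ |\ip{A_j}{f_k(\theta)}|>M\ \text{ or }\ |\ip{A_j'}{f_k(\theta)}|>M\bigr\}.
\]
At most $4nL^2$ indices meet the first condition. Let $T$ be the set of columns of $\bar A$ that meet one of the others. By \eqref{eq:reg1}, $|T|M^2\le C(n+|T|\log p)nL^2$. For a large constant $C_2$, this forces $|T|\le nL^2$. Hence $|S(\theta)|\le5nL^2$.

\emph{Step 3: the index $J$ is rarely among them.} For $z\in\R^n$, let $\ell_z(\theta)=\exp\{-\|z+f_k(\theta)\|^2/2\}$, and let $Q_z$ be the probability measure proportional to $\ell_z\Pi'$. Put $\ell_\pm=\ell_{\varepsilon\pm hA_J}$. The actual likelihood is
\[
\ell=\ell_\varepsilon\exp\bigl(-\kappa\ip{A_J}{f_k}-\kappa\ip{A_J}{\varepsilon}-\kappa^2\|A_J\|^2/2\bigr),
\]
and $\ell_\pm$ has the same form with $\kappa=\pm h$. Under \eqref{eq:reg2}, the last two terms in the exponent are at most $Cc_*\log p$ in absolute value. So is the first term outside the set $B=\{\theta:J\in S(\theta)\}$. Since $e^{-\kappa x}\le e^{-hx}+e^{hx}$ for all $x$, we obtain
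\[
\ell\le p^{Cc_*}(\ell_++\ell_-)\ \text{ everywhere},\qquad \ell\ge p^{-Cc_*}\max(\ell_+,\ell_-)\ \text{ outside }B .
\]
The odds of $B$ under $Q'$ are therefore at most $p^{Cc_*}$ times the sum of its odds under $Q_{\varepsilon+hA_J}$ and $Q_{\varepsilon-hA_J}$. Using $x\le\min\{1,x/(1-x)\}\le2x$ on $[0,1]$,
\[
Q'(B)\le2p^{Cc_*}\{Q_{\varepsilon+hA_J}(B)+Q_{\varepsilon-hA_J}(B)\}.
\]
Under \eqref{eq:reg2}, the standard Gaussian density at $\varepsilon$ is at most $p^{Cc_*}$ times its value at $\varepsilon\pm hA_J$. A change of variables for each fixed $J$ now gives
\[
E\bigl[Q'(B)\,1\{\text{\eqref{eq:reg2} holds}\}\bigr]\le4p^{Cc_*}\,EQ_\varepsilon\{J\in S(\theta)\}\le4p^{Cc_*}\,\frac{5nL^2}{p-s+1}.
\]
The last inequality holds because $Q_\varepsilon$ and $S(\cdot)$ do not involve $J$, which is uniform on $p-s+1$ values.

The sum of these bounds over $k$ is $O(p^{Cc_*-\delta})$, which tends to zero when $c_*$ is small. Finally, suppose $J\notin S(\theta)$. As $r=\varepsilon+f_k+\kappa A_J$, the bounds \eqref{eq:reg1} and \eqref{eq:reg2} give the inequalities defining $G$ at $j=J$.
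\end{proof}

\subsection{Comparison of the two posteriors}
Apply Lemma~\ref{lem:hide} with $(A,A',A^\circ)=(W,W',W)$ and with $(\tilde W',\tilde W,\tilde W)$. This gives residuals $r,\tilde r$ and sets $G,\tilde G$ with $Q(G)\to1$ and $\tilde Q(\tilde G)\to1$ in probability. Let $G^*=G\cup\tilde G$.

Put $\Delta=(W-W')u=(\tilde W'-\tilde W)u$ and $t=u^\top\beta$, so that $\tilde r=r+t\Delta$. The density of $Q$ with respect to $\tilde Q$ is proportional to $R$, where
\[
\log R=t\ip{\Delta}{r}+t^2\|\Delta\|^2/2=t\ip{\Delta}{\tilde r}-t^2\|\Delta\|^2/2 .
\]
We may assume $\|\Delta\|^2\le3n$. On $G^*$ we have $|t|\le(s/n)^{1/2}$. Using the first expression on $G$ and the second on $\tilde G$ gives $|\log R|\le C(ns\log p)^{1/2}|t|$. Hence $|\log R|\le|T|$ on $G^*$, where
\[
T=\sum_{k\le s}\xi_ka_{J_k},\qquad a_j=C(n\log p)^{1/2}\beta_j\,1\{|\beta_j|\le n^{-1/2}\}.
\]

Fix $\theta\in\Theta$. Then $\max_j|a_j|\le C(\log p)^{1/2}$ and $\sum_ja_j^2\le CnL^2\log p$. Average over the signs, and then apply Maclaurin's inequality to the average over the indices. Since $\cosh2a\le1+2a^2e^{2|a|}$, this gives
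\[
E\cosh2T=E\prod_{k\le s}\cosh2a_{J_k}\le\Bigl(\frac1p\sum_j\cosh2a_j\Bigr)^s\le\exp\bigl\{s\,nL^2p^{-1+o(1)}\bigr\}\to1,
\]
uniformly in $\theta$. Now $(e^{|T|}-1)^2\le2(\cosh2T-1)$, and $\tilde Q$ is independent of $u$. Therefore $\int_{G^*}|R-1|\,d\tilde Q\to0$ in probability. The total variation distance between $Q(\cdot\mid G^*)$ and $\tilde Q(\cdot\mid G^*)$ thus tends to zero. Both posteriors give $G^*$ mass tending to one, which proves \eqref{eq:tv}.

\section{Proof of Theorem~\ref{thm:inv}}\label{app:inv}
At a $\beta$-step, the predictive \eqref{eq:pred} is the $\Lambda_{i-1}$-mixture of $\N(\mu_{i-1}D_i+\beta^\top W_i,t_i)$. The update \eqref{eq:bstep} is Bayes' rule for this mixture, so \eqref{eq:coh} holds. At a $\tau$-step, $Z_i$ is standard normal given the past and $X_i$. Hence $\mu_i$ is conditionally normal with mean $\mu_{i-1}$ and variance $\alpha_i^2A_i^2\I_i^{-2}=\I_{i-1}^{-1}-\I_i^{-1}$. Averaging $\N(\mu_i,\I_i^{-1})$ gives $\N(\mu_{i-1},\I_{i-1}^{-1})$, so \eqref{eq:coh} holds again.

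Now resample from any history under an identifying $P_X$. The variances telescope, so $\mu_i$ is a martingale bounded in $L^2$, with a limit $\tau_\infty$. By positive definiteness, continuity and compactness,
\[
\inf_{\|g\|\le1}E_{P_X}\min\{1,(D-g^\top W)^2\}>0 .
\]
There are infinitely many $\tau$-steps and $\omega_i\ge\omega_0$. The conditional Borel--Cantelli lemma therefore gives $\I_i\to\infty$ almost surely.

For each atom $\beta$, the bounded martingale $\Lambda_i(\beta)$ has a limit $\Lambda_\infty(\beta)$. These limits sum to at most one and their sum has mean one. So $\Lambda_\infty$ is almost surely a probability measure, and $\Lambda_i\to\Lambda_\infty$ in total variation.

At a $\beta$-step, let $f_{i,\beta}$ be the density of $\N(\beta^\top w,1+d^2/\I_{i-1})$, and let $f_i$ be its mixture under $\Lambda_{i-1}$. By the Cauchy--Schwarz inequality, the conditional variance of $\Lambda_i(\beta)$ is at least
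\[
\Lambda_{i-1}(\beta)^2\int\|f_{i,\beta}-f_i\|_1^2\,P_X(dx).
\]
These variances are almost surely summable, and there are infinitely many $\beta$-steps. By dominated convergence, every atom $\beta$ of $\Lambda_\infty$ satisfies
\[
\N(\beta^\top w,1)=\int\N(\beta'^\top w,1)\,\Lambda_\infty(d\beta')\quad\text{for $P_X$-almost every }x .
\]
Any two atoms thus have the same linear predictor almost everywhere, and so coincide. Hence $\Lambda_\infty$ is a point mass at some $\beta_\infty$.

It follows that $\Pi_i$ converges weakly to the point mass at $\theta_\infty=(\tau_\infty,\beta_\infty)$. Its mean is a martingale bounded in $L^2$ with limit $\theta_\infty$. For bounded continuous $f$, the bounded martingale $\int f\,d\Pi_i$ converges to $f(\theta_\infty)$. Thus $Ef(\theta_\infty)=\int f\,d\Pi_n$, as required.

\section{Proof of Theorem~\ref{thm:bvm}}\label{app:bvm}
We first control the normal scores. A Lyapunov argument then bounds the cumulative error of $\mu_i$ without requiring $\Lambda_i$ to be accurate. This gives contraction of $\Lambda_i$, after which the error in a linear expansion of $\mu_n$ is of second order.

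\subsection{Normal scores of Gaussian mixtures}
\begin{lemma}\label{lem:score}
Let $H$ be a distribution on $\R$ with mean zero and variance $\rho^2$. For $t\ge1$, let $F_t$ be the distribution function of $H*\N(0,t)$, and let $\psi_t=\Phi^{-1}\circ F_t$. For a universal constant $C$, all $y,u\in\R$, and $\varepsilon\sim\N(0,1)$:
\begin{enumerate}
\item[(a)] $0\le\psi_t'\le1$ and $|\psi_t(y)|\le1+2\rho+|y|$;
\item[(b)] $|\psi_t(y)-\psi_1(y)|\le C(t-1)(1+\rho+|y|)$;
\item[(c)] $E\{\psi_1(\varepsilon+u)-\varepsilon\}^2\le C(\rho^2+u^2)$;
\item[(d)] $1-E\psi_1'(\varepsilon+u)\le C\min(\rho+|u|,\ \rho^{1/2}e^{u^2/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\eta=(y-v)/t^{1/2}$ with $v\sim H$, so that $F_t(y)=\int\Phi(\eta)\,dH$.

(a) The function $\phi\circ\Phi^{-1}$ is concave. Hence $F_t'(y)\le\int\phi(\eta)\,dH\le\phi\{\psi_t(y)\}$, which bounds $\psi_t'$. By Chebyshev's inequality, $F_t(0)$ and $1-F_t(0)$ are both at least $\frac34\Phi(-2\rho)\ge\Phi(-2\rho-1)$. So $|\psi_t(0)|\le1+2\rho$.

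(b) We have $\phi(\psi_t)\,\partial_t\psi_t=-(2t)^{-1}\int\eta\phi(\eta)\,dH$. By symmetry, assume $\psi_t(y)\le0$, and put $z=1+|\psi_t(y)|$. If $\eta\le-z$, then $|\eta|\phi(\eta)\le z\phi(\psi_t)$. If $\eta>-z$, Mills' ratio gives $|\eta|\phi(\eta)\le Cz^2\Phi(\eta)$. Also $\int\Phi(\eta)\,dH=\Phi(\psi_t)\le C\phi(\psi_t)/z$. Thus $|\partial_t\psi_t|\le Cz$, and (b) follows from (a).

(c) The map $\psi_1$ is the monotone transport from $F_1$ to $\Phi$, and so minimizes quadratic cost among couplings. Hence $\int\{\psi_1(y)-y\}^2\,dF_1(y)\le\rho^2$. Jensen's inequality gives $F_1'\ge e^{-\rho^2/2}\phi$. This proves (c) for $u=0$ and $\rho\le1$. The case $\rho>1$ and the extension to general $u$ follow from (a).

(d) Gaussian integration by parts gives $1-E\psi_1'(\varepsilon+u)=E[\varepsilon\{\varepsilon-\psi_1(\varepsilon+u)\}]$, so the first bound follows from (c). The same quantity equals $E[\{1-\psi_1'(\varepsilon)\}e^{u\varepsilon-u^2/2}]$. The second bound follows from the Cauchy--Schwarz inequality, $0\le1-\psi_1'\le1$, and the first bound at $u=0$.
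\end{proof}

\subsection{Setup and notation}
From now on, constants $c,C>0$ depend only on $C_0$. Put $K=s\log(pn)\log n$, so that $m\le CK$ and $K\log^2n=o(n^{1/2})$. The number $N_i$ of $\beta$-steps up to time $i$ satisfies $N_i\ge ci/\log(2i)$ and $N_n=o(n)$.

We use two standard facts about the lasso with $i$ observations and penalty $\lambda_i$ \citep[Theorems~7.13(a) and~7.16]{wain}. First, its error is at most $3s^{1/2}\lambda_i/\kappa_0$ if the restricted eigenvalue condition holds with constant $\kappa_0$ and $\lambda_i\ge2\|i^{-1}\sum_{j\le i}W_jV_j\|_\infty$. Second, for our Gaussian designs and $i\ge Cs\log p$, that condition holds with $\kappa_0=c$ outside an event of probability $Ce^{-ci}$. For large $C_\lambda$, large $n$ and $i\ge m$, Bernstein's inequality shows that the condition on $\lambda_i$ fails with probability at most $(pi)^{-2}$. Since $m/(s\log p)\to\infty$, with probability tending to one,
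\begin{equation}\label{eq:lasso}
g_i^2:=\|\hat\gamma_i-\gamma\|^2\le Cs\log(pi)/i\quad\text{for all }i\ge m .
\end{equation}
For the analysis, replace $\hat\gamma_i$ by $\gamma$ whenever this inequality fails. The modified process is adapted, and agrees with the original with probability tending to one. We may thus assume that \eqref{eq:lasso} holds surely. Then $\sup_{i\ge m}g_i\to0$ and $\sum_{m\le i\le n}g_i^2\le CK$.

Define
\[
e_i=\mu_i-\tau^*,\qquad q_i=\int\|\beta-\beta^*\|^2\,\Lambda_i(d\beta)\le4,\qquad \Delta_i=|e_i|+q_i^{1/2}.
\]

\subsection{One step of the recursion}
Consider a $\tau$-step. In this subsection we condition on the past and drop time indices, so $e,q,g,\Delta,\I,\Lambda$ are the values before the step. Let $\bar\beta$ be the mean of $\Lambda$, and let $v\le q$ be the trace of its covariance matrix.

Apply Lemma~\ref{lem:score} with $H$ equal to the law of $(\beta-\bar\beta)^\top W$ under $\beta\sim\Lambda$, for the new controls $W$. Then $\rho^2$ is a Gaussian quadratic form, and $E\rho^k\le C_kv^{k/2}$ for every $k\ge1$. The normal score is
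\[
Z=\psi_t(\varepsilon+U),\qquad t=1+D^2/\I,\qquad U=-eD+(\beta^*-\bar\beta)^\top W,
\]
where $U$ is centred Gaussian with standard deviation at most $C\Delta$. Put $Z^0=\psi_1(\varepsilon+U)$ and $\kappa=E\psi_1'(\varepsilon+U)$.

\begin{lemma}\label{lem:slope}
We have $0\le1-\kappa\le C\Delta$. If $\omega_0$ is small enough, depending only on $C_0$, then $\kappa\ge3\omega/4$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:score}(a) and (d). Suppose next that $|\mu|\le2$ and $v\le\omega_0$. Then $U$ has bounded variance and $E\rho^2\le C\omega_0$. So
\[
1-\kappa\le E\min(1,C\rho^{1/2}e^{U^2/2})\le1/4
\]
when $\omega_0$ is small. In all other cases $\omega=\omega_0$, so it remains to show that $\kappa\ge c$ always.

Since $\|\beta-\bar\beta\|\le2$, averaging over $W$ gives $E\{F_1(-T)+1-F_1(T)\}\le2e^{-2cT^2}$ for all $T>0$. Take $T=T_0(1+|e|)$ for a large constant $T_0$. By Markov's inequality, with probability at least $3/4$ both tails are below $e^{-cT^2}$. In that case $\psi_1(T)-\psi_1(-T)\ge cT$.

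Given $W$, the variable $\varepsilon+U$ is normal with variance $1+\sigma^2e^2$, which is of order $T^2$. With probability at least $3/4$, its conditional mean is at most $CT$ in absolute value, and then its density is at least $c/T$ on $[-T,T]$. Integrating $\psi_1'$ over this interval, on the intersection of the two events, gives $\kappa\ge c$.
\end{proof}

Write $\hat V=D-\hat\gamma^\top W=V+(\gamma-\hat\gamma)^\top W$, so that $A=\omega\hat V$. By Lemma~\ref{lem:score}(a) and (b), and since $\alpha-1\le A^2/\I$,
\begin{equation}\label{eq:mom}
\|Z\|_{L^4}+\|Z^0\|_{L^4}\le C(1+|e|),\qquad\|\alpha Z-Z^0\|_{L^4}\le C(1+|e|)/\I .
\end{equation}
Applying Lemma~\ref{lem:score}(c) conditionally on $(V,W)$ gives
\begin{equation}\label{eq:lin}
E\{(1+V^2)(Z^0-\varepsilon)^2\}\le C\Delta^2 .
\end{equation}
The function $\psi_1$ depends on $W$ but not on $V$, and $U$ depends on $V$ only through $-eV$. Gaussian integration by parts in $V$ therefore gives the exact identity $E(VZ^0)=-\sigma^2\kappa e$. Also $E(W\varepsilon)=0$, so \eqref{eq:lin} gives $|E\{(\hat V-V)Z^0\}|\le Cg\Delta$. Together with \eqref{eq:mom},
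\begin{equation}\label{eq:drift}
\bigl|E(\hat V\alpha Z)+\sigma^2\kappa e\bigr|\le C\{g\Delta+(1+|e|)/\I\}.
\end{equation}
The constants in this subsection do not depend on $\I_0\ge1$.

\subsection{Cumulative error and contraction}
\begin{lemma}\label{lem:cum}
If $\I_0$ is large enough, depending only on $C_0$, then $\sum_{0\le i<n}E(e_i^2+\I_i^{-1})\le CK$ for large $n$.
\end{lemma}
\begin{proof}
At a $\tau$-step, \eqref{eq:tstep} gives
\[
\I_ie_i^2-\I_{i-1}e_{i-1}^2=A_i^2e_{i-1}^2+2e_{i-1}A_i\alpha_iZ_i+A_i^2Z_i^2/\I_{i-1}.
\]
We have $|E\hat V^2-\sigma^2|\le Cg^2$, $g\le2$ and $\Delta\le|e|+2$. By \eqref{eq:mom} and \eqref{eq:drift}, the conditional mean of the right-hand side is at most
\[
\sigma^2(\omega^2-2\omega\kappa)e^2+C\{ge^2+g|e|+(1+e^2)/\I\}.
\]
By Lemma~\ref{lem:slope}, the first term is at most $-\omega_0^2e^2/(2C_0)$. Choose $\I_0$ large, and recall that $g\to0$ uniformly. The conditional mean is then at most $-ce^2+C(g^2+\I^{-1})$.

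At a $\tau$-step we also have $A^2\ge c$ with conditional probability at least $1/2$. So $\log\I$ increases in conditional mean by at least $c/\I$. Since $E\I_{n+1}\le Cn$, the sum of $E\I_{i-1}^{-1}$ over $\tau$-steps $i\le n+1$ is at most $C\log n$. Telescoping $E(\I_ie_i^2)$ now bounds the sum of $Ee_{i-1}^2$ over those steps by $CK$.

The first $m$ steps contribute at most $2m$ to the sum in the lemma. For large $n$, each later $\beta$-step is followed by a $\tau$-step, and leaves $(e,\I)$ unchanged. This proves the claim.
\end{proof}

The next proof uses the square-root prior device of \citet{bc} and \citet{walker}.

\begin{lemma}\label{lem:nuis}
For large $n$ and $1\le i\le n$, we have $Eq_i\le CK/N_i$.
\end{lemma}
\begin{proof}
At most $(2^{l+1}p)^k$ atoms of $\Lambda_0$ have given $(k,l)$. The square roots of the unnormalized weights thus sum to less than $3$, and the zero vector has weight one. It follows that the normalizing constant lies in $[1,3]$ and that $\sum_\beta\Lambda_0(\beta)^{1/2}\le3$. Round $\beta^*$ towards zero at a level $l$ with $n\le2^l<2n$. This gives an atom $\beta^\circ$ with
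\[
\|\beta^\circ-\beta^*\|^2\le s/n^2,\qquad-\log\Lambda_0(\beta^\circ)\le Cs\log(pn).
\]

Below, $j$ ranges over the $\beta$-steps up to time $i$. Let $u_j=(\beta-\beta^\circ)^\top W_j$ and $\delta_j=-e_{j-1}D_j+(\beta^*-\beta^\circ)^\top W_j$. Half the log likelihood ratio of $\beta$ to $\beta^\circ$ in \eqref{eq:bstep} is
\[
\frac{(\varepsilon_j+\delta_j)u_j-u_j^2/2}{2t_j}\le\delta_j^2+\chi_j(\beta),\qquad\chi_j(\beta)=\frac{\varepsilon_ju_j/2-3u_j^2/16}{t_j}.
\]
Integrate over $\varepsilon_j$ and use $1\le t_j\le1+D_j^2$. Given the past, the mean of $e^{\chi_j(\beta)}$ is then at most
\[
E\exp\left\{-\frac{u_j^2}{16(1+D_j^2)}\right\}\le\exp(-c_1\|\beta-\beta^\circ\|^2)
\]
for some $c_1>0$. Indeed, $\|\beta-\beta^\circ\|\le2$, and with probability at least $1/2$ we have both $u_j^2\ge c\|\beta-\beta^\circ\|^2$ and $D_j^2\le C$. Hence
\[
M_i=\sum_\beta\Lambda_0(\beta)^{1/2}\exp\Bigl\{c_1N_i\|\beta-\beta^\circ\|^2+\sum_j\chi_j(\beta)\Bigr\}
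\]
has mean at most $3$.

We have $\Lambda_i(\beta)\le\{\Lambda_i(\beta)/\Lambda_i(\beta^\circ)\}^{1/2}$, so
\[
\int\exp(c_1N_i\|\beta-\beta^\circ\|^2)\,\Lambda_i(d\beta)\le\Lambda_0(\beta^\circ)^{-1/2}\exp\Bigl(\sum_j\delta_j^2\Bigr)M_i .
\]
Take logarithms and expectations, and apply Jensen's inequality on each side. This gives
\[
c_1N_i\,E\int\|\beta-\beta^\circ\|^2\,\Lambda_i(d\beta)\le Cs\log(pn)+\sum_jE\delta_j^2+\log3 .
\]
Since $E\delta_j^2\le C(Ee_{j-1}^2+s/n^2)$, Lemma~\ref{lem:cum} completes the proof.
\end{proof}

As $\sum_{i\le n}N_i^{-1}\le C\log^2n$, the two lemmas and \eqref{eq:lasso} yield
\begin{equation}\label{eq:total}
\sum_{0\le i<n}E(\Delta_i^2+\I_i^{-1})+\sum_{m\le i<n}Eg_i^2\le CK\log^2n=o(n^{1/2}).
\end{equation}

\subsection{Linear expansion}
By \eqref{eq:tstep}, with sums over the $\tau$-steps up to time $n$,
\[
\I_ne_n=\I_0e_0+\sum_iV_i\varepsilon_i+\sum_iR_i,\qquad R_i=A_i^2e_{i-1}+A_i\alpha_iZ_i-V_i\varepsilon_i .
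\]
We claim that, conditionally on the past and with time indices dropped,
\begin{equation}\label{eq:rem}
|ER|+ER^2\le C(\Delta^2+g^2+\I^{-1}).
\end{equation}
Suppose first that $|\mu|>2$ or $v>\omega_0$. Then $\Delta\ge c$, and \eqref{eq:mom} gives $\|R\|_{L^2}\le C(1+|e|)\le C\Delta$. This implies \eqref{eq:rem}.

Otherwise $\omega=1$ and $|e|\le3$. By \eqref{eq:drift},
\[
|ER|\le\sigma^2(1-\kappa)|e|+C(g^2+g\Delta+\I^{-1}),
\]
and $(1-\kappa)|e|\le C\Delta^2$ by Lemma~\ref{lem:slope}. For the second moment, write
\[
R=\hat V^2e+\hat V(\alpha Z-Z^0)+(\hat V-V)Z^0+V(Z^0-\varepsilon).
\]
By \eqref{eq:mom} and \eqref{eq:lin}, the four terms have $L^2$ norms at most $C|e|$, $C/\I$, $Cg$ and $C\Delta$. This proves \eqref{eq:rem}.

Split $\sum_iR_i$ into its conditional means and a martingale. By \eqref{eq:total} and \eqref{eq:rem}, both parts are $o_P(n^{1/2})$. Next, the conditional mean of $|A^2-V^2|$ is at most $C(g+\Delta^2)$, because $\omega\ne1$ implies $\Delta\ge c$. So \eqref{eq:total} and the law of large numbers give $\I_n/(n\sigma^2)\to1$ in probability. Finally, $N_n=o(n)$, so the sum of $V_i\varepsilon_i$ over the $\beta$-steps is $o_P(n^{1/2})$. Therefore $n^{1/2}(\mu_n-\hat\tau_n)\to0$ in probability, which proves (i).

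For (ii), the integral equals $e_n^2+\I_n^{-1}+q_n$. The first two terms are $O_P(n^{-1})$, and Lemma~\ref{lem:nuis} gives $Eq_n\le CK\log n/n$.

For (iii), convexity bounds the $i$th divergence by $\frac12\int\{(\theta-\theta^*)^\top X_i\}^2\,\Pi_{i-1}(d\theta)$. Its mean is at most $CE(\Delta_{i-1}^2+\I_{i-1}^{-1})$, and \eqref{eq:total} applies. All bounds depend on $P$ only through $C_0$, $p$ and $s$, so the conclusions are uniform over $\mathcal P(p,s)$.

\end{appendices}
\end{document}
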